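# ON NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENT JUMP DETECTION IN REGRESSION CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression curve with jumps is usually modeled as a continuous function plus a step function. To count the jumps, the continuous part is usually assumed to be Hölder continuous or smoother. How much regularity is really needed? For independent errors with bounded variances, we give necessary and sufficient conditions on an arbitrary class of continuous parts for strongly consistent estimation of the number, positions and magnitudes of the jumps. One condition applies when the estimator must work for all fixed designs with gaps of order $1/n$. A weaker one applies to random designs with a positive Hölder density. For Banach spaces that are stable under zooming, we also settle the equispaced design, and we give explicit detectors, for the random and the equispaced design, that succeed whenever any method does. The three kinds of design have different limits. Finally, under the random design, we find the exact asymptotic size of the smallest detectable jump on a family of critical Fourier balls.

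## KEYWORDS

Baire category; Besov spaces; Discontinuities; Følner sets; Jumps; Nonparametric regression; Strong consistency.

2000 Mathematics Subject Classification: 62G08, 62G20

## 1 INTRODUCTION

A jump in a regression curve signals a change in the mechanism that produces the data, and one usually wants to know first how many such changes occurred. In a finite sample, however, a steep continuous stretch of the curve looks like a jump. Every count therefore rests on an assumption about the continuous part of the curve. This paper determines which assumption is needed.

Zhang, Su and Qiu (2009) detect jumps by comparing one-sided local polynomial fits of order $p$. Their Theorem 3 states that the estimated number, positions and magnitudes of the jumps are strongly consistent. It assumes that the curve is $p+1$ times differentiable between jumps, the error variances are bounded, and the design gaps are $O(1/n)$. Related work includes kernel estimation with an unknown number of jumps (Wu and Chu 1993, Qiu 1994), adaptive local polynomial fitting (Spokoiny 1998), tests of continuity (Müller and Stadtmüller 1999), and an information criterion (Xia and Qiu 2015). The multiscale method of Wu and Zhou (2019) also allows dependent errors and many small jumps. In all the results on consistent counting that we know, the curve is at least Hölder continuous between jumps. Kohler and Krzyżak (2013) consider piecewise continuous curves, but estimate only the position of the largest jump.

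Is continuity alone enough for counting? If not, where is the boundary, and does a kernel detector reach it? For independent errors with bounded variances, we obtain the following answers.

(i) In the setting of Zhang, Su and Qiu (2009), where all fixed designs with gaps $O(1/n)$ are allowed, we replace differentiability by a condition that is necessary and sufficient for strongly consistent estimators to exist (Theorem 1). We do the same for random designs with a positive Hölder density (Theorem 2). Both theorems apply to arbitrary classes of continuous functions.

(ii) For Banach spaces that are stable under zooming, a kernel detector with weights of the form $1/|x|$ succeeds under the random design whenever any method does (Theorem 3). For the equispaced design, the same is true of a detector that averages over products of small odd primes (Theorem 4).

(iii) Under the random design, the first detector attains the exact detection boundary on certain Fourier balls, for bounded curves with separated jumps (Theorem 5).

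(iv) We decide the question for all Besov spaces with indices $1\le r,q\le\infty$. Jumps can be counted on some classes that have no common modulus of continuity and on which the detector of Zhang, Su and Qiu fails. They cannot be counted on the class of everywhere differentiable functions.

Several ideas come from elsewhere. Topological criteria for consistency go back to Le Cam and Schwartz (1960). The use of countable coverings and Baire category in almost sure testing follows Cover (1973) and Dembo and Peres (1994), who treat identically distributed samples. Our first detector is a truncated Hilbert transform. Its Fourier analogue was used to recover jumps of a known function by Lukács (1920), and was developed by Gelb and Tadmor (1999). Averaging over multiplicative Følner sets is a standard device in ergodic theory (Bergelson 2005).

Section 2 describes the procedures, and Section 3 gives the characterizations. Section 4 concerns the choice of threshold. Section 5 applies the results to classical function classes, and Section 6 contains some remarks. The proofs are in the Appendix.

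## 2 Jump Detection by Averaging and by Fitting

Suppose that the observations $(X_i,Y_i)$, $i=1,\ldots,n$, with $X_i\in[0,1]$, follow the model

$$
Y_i=f(X_i)+e_i,\qquad f=g+S,\qquad S(x)=\sum_{j=1}^{J}d_jI(x>s_j). \tag{2.1}
$$

Here $g\in C[0,1]$, $0\le J<\infty$, $0<s_1<\cdots<s_J<1$ and $d_j\ne0$, and all are unknown. By a *step function* we always mean a function $S$ of this form. The definitions below are meant for large $n$. Put

$$
\nu=\Big\lceil \frac{n}{\log^4 n}\Big\rceil,\qquad h=\frac{\log^6 n}{n},\qquad H=\frac1{\log n},\qquad T=\log\frac Hh\sim\log n .
$$

Let $Y_i^*$ be $Y_i$ clipped to $[-\log^{3/2}n,\log^{3/2}n]$. Divide $[0,1]$ into the bins $U_l=((l-1)/\nu,l/\nu]$, with $0$ added to $U_1$. Let $\bar Y_l$ be the mean of the $Y_i^*$ with $X_i\in U_l$, or $0$ if there are none. Define $\widehat f=\bar Y_l$ on $U_l$.

Given an estimate $\widehat J$, we locate the jumps as follows. Select the index $3\le l\le\nu-2$ that maximizes $|\bar Y_{l+1}-\bar Y_{l-1}|$, and discard all indices within distance 2 of it. Repeat until $\widehat J$ indices are selected or none is left. If the selected indices are $l_1<l_2<\cdots$, set

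$$
\widehat s_j=(l_j-1/2)/\nu,\qquad \widehat d_j=\bar Y_{l_j+2}-\bar Y_{l_j-2}. \tag{2.2}
$$

It remains to define $\widehat J$. We use three constructions.

**The harmonic detector.** For a bounded function $u$ and $x\in[H,1-H]$, let

$$
M_u(x,t)=\frac1t\int_0^t\{u(x+y)-u(x-y)\}\,dy,\qquad 
\overline M_u(x)=\frac1T\int_h^H M_u(x,t)\,\frac{dt}{t}. \tag{2.3}
$$

Thus $\overline M_u$ is a difference of one-sided local constant fits, with kernel proportional to $1/\max(|y|,h)-1/H$ on $|y|\le H$. Given a threshold $C_n$, flag $x$ when $|\overline M_{\widehat f}(x)|>C_n$. Let $\widehat J$ be the largest number of flagged points that are pairwise more than $2H$ apart.

**The arithmetic detector.** Suppose that $X_i=i/n$, and regard $Y^*$ as a function on this grid. Let $\Gamma$ consist of all products of powers of the first $\lfloor\log\log n\rfloor$ odd primes, with exponents in $\{0,\ldots,\lfloor\sqrt{\log n}\rfloor-1\}$. For large $n$ we have $|\Gamma|\ge\log^4n$ and $\max\Gamma\le\sqrt n$. At the midpoints $x=(i+1/2)/n$ in $[H,1-H]$, put

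$$
Q_u(x)=\frac1{|\Gamma|}\sum_{a\in\Gamma}\Big\{u\Big(x+\frac a{2n}\Big)-u\Big(x-\frac a{2n}\Big)\Big\}. \tag{2.4}
$$

Flag $x$ when $|Q_{Y^*}(x)|>C_n$, and define $\widehat J$ as before.

**The fitting rules.** Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be classes of continuous functions. Let $\mathcal S_k$ consist of the step functions with $1/k\le|d_j|\le k$ for which the points $0,s_1,\ldots,s_J,1$ are at least $1/k$ apart. A pair $(g',S')$ *fits pointwise* if every bin $U_l$ containing no jump of $S'$ has a point $x$ with

$$
|g'(x)+S'(x)-\bar Y_l|<1/\log n .
$$

It *fits in mean* if $\sup_x|\int_0^x(\widehat f-g'-S')|<1/\log n$.

For either notion, find the smallest $k$ such that some pair in $\mathcal G_k\times\mathcal S_k$ fits. Let $\widehat J$ be the least number of jumps among the fitting pairs of that level, or $0$ if there is no such $k$. Each pair fits an open set of vectors $(\bar Y_l)$, so $\widehat J$ is measurable.

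## 3 Statistical Properties of Jump Detection

We use one assumption on the errors and three alternative assumptions on the design.

**Assumption A:** *The pairs $(X_i,Y_i)$ are independent, $E(e_i\mid X_i)=0$, and $E(e_i^2\mid X_i)\le\sigma^2$ for an unknown constant $\sigma$.*

**Assumption F:** *The design is nonrandom, and the largest gap between neighboring points of $\{0,X_1,\ldots,X_n,1\}$ is $O(1/n)$.*

**Assumption E:** *The design is $X_i=i/n$.*

**Assumption R:** *The $X_i$ are independent with a common density $\lambda$, which is positive and Hölder continuous of some order on $[0,1]$.*

Assumptions A and F cover the error and design conditions of Zhang, Su and Qiu (2009). The design may change with $n$, and our almost sure statements hold however the samples of different sizes are related. By *normal errors* we mean independent $N(0,1)$ errors that are independent of the design.

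Let $\mathcal G\subset C[0,1]$. An estimator is *strongly consistent on $\mathcal G$* if, for every $g\in\mathcal G$, every $S$ and all errors satisfying Assumption A, almost surely

$$
\widehat J=J\ \text{ for all large } n,\qquad \widehat s_j\to s_j,\qquad \widehat d_j\to d_j\qquad(1\le j\le J). \tag{3.1}
$$

A test is *consistent on $\mathcal G$* if, for every $g\in\mathcal G$, its rejection probability tends to 0 when $S=0$ and to 1 when $S\neq0$. A strongly consistent estimator gives a consistent test, by rejecting when $\widehat J\ge1$. Whenever our estimators satisfy (3.1), they also satisfy $\widehat s_j-s_j=O(\log^4n/n)$ almost surely (Lemma 2).

Call $f$ a *graph limit* of a sequence $(g_m)$ if, for all but finitely many $x$, there are points $x_m\to x$ with $g_m(x_m)\to f(x)$. Call $f$ a *weak limit* if $\int_0^xg_m\to\int_0^xf$ uniformly in $x$.

**Condition G:** *$\mathcal G$ is a countable union of classes $\mathcal G_k$ such that no function $g+S$, with $g\in\mathcal G$ and $S\ne0$, is a graph limit of a sequence from a single $\mathcal G_k$.*

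**Condition W:** *The same holds with weak limits in place of graph limits.*

In either condition the classes may be taken increasing, because limits pass to subsequences. Condition G implies Condition W. Indeed, the mean of $g_m$ over an interval is one of its values there, so slowly shrinking intervals show that a weak limit $g+S$ is also a graph limit.

A *Banach class* is a linear subspace of $C[0,1]$ that is complete under a norm with $\sup|g|\le c\|g\|$.

**Theorem 1.** *For any $\mathcal G\subset C[0,1]$, the following are equivalent.*

*(a) Some test is consistent on $\mathcal G$ for normal errors under every design satisfying Assumption F.*

*(b) Condition G holds.*

*(c) Some estimator is strongly consistent on $\mathcal G$ under every design satisfying Assumption F.*

*Under (b), the pointwise fitting rule is such an estimator. A Banach class satisfies Condition G if and only if no nonzero step function is a graph limit of a norm-bounded sequence. If it does not, there is a single design satisfying Assumption F under which no test is consistent for normal errors.*

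A graph limit of an equicontinuous sequence has no jumps. Thus Theorem 1 covers every countable union of equicontinuous classes, and in particular the Hölder functions of all orders together. For $p\ge1$, the hypothesis of Zhang, Su and Qiu makes $g$ Lipschitz, so their case is included. The case $p=0$ is discussed in Section 5.

A random design allows more.

**Theorem 2.** *For any $\mathcal G\subset C[0,1]$, the following are equivalent.*

*(a) For some design satisfying Assumption R, some test is consistent on $\mathcal G$ for all errors satisfying Assumption A.*

*(b) Condition W holds.*

*(c) Some estimator is strongly consistent on $\mathcal G$ under every design satisfying Assumption R.*

*Under (b), the rule that fits in mean is such an estimator. A Banach class satisfies Condition W if and only if no nonzero step function is an $L^2$ limit of a norm-bounded sequence. If it does not, no test is consistent under any design satisfying Assumption R, even for normal errors.*

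The fitting rules are abstract, but on many spaces a simple average does equally well. Call a Banach class *zoom-stable* if it contains the constants and, for some $c$,

$$
\|g(a+b\,\cdot)\|\le c\|g\|\qquad\text{whenever } 0\le a<a+b\le1 .
$$

Examples are $C[0,1]$, the Hölder spaces, the Sobolev spaces of positive integer order, and the Wiener algebra of Section 5.

**Theorem 3.** *Let $\mathcal G$ be zoom-stable, let Assumption R hold, and put $\Omega_n=\sup_{\|g\|\le1}\sup_x|\overline M_g(x)|$. The following are equivalent.*

*(a) Some test is consistent on $\mathcal G$ for normal errors.*

*(b) $\Omega_n\to0$.*

*(c) The harmonic detector with $C_n=\Omega_n^{1/2}+1/\log n$ is strongly consistent on $\mathcal G$.*

For the equispaced design, define for odd $k$

$$
N_k=\inf\{\|g\|:\ g\in\mathcal G,\ g(i/k)=I(i/k>1/2)\text{ for }0\le i\le k\},
$$

with $\inf\emptyset=\infty$.

**Theorem 4.** *Let $\mathcal G$ be zoom-stable, let Assumption E hold, and put $\Omega'_n=\sup_{\|g\|\le1}\max_x|Q_g(x)|$. The following are equivalent.*

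*(a) Some test is consistent on $\mathcal G$ for normal errors.*

*(b) $\sup_{k\text{ odd}}N_k=\infty$.*

*(c) The arithmetic detector with $C_n=(\Omega'_n)^{1/2}+1/\log n$ is strongly consistent on $\mathcal G$.*

## 4 Threshold Selection

The thresholds in Theorems 3 and 4 depend on the space but not on the norm of $g$. Section 5 shows that the single choice $C_n=1/\log\log n$ serves for all Besov classes on which counting is possible. When a norm bound is known, a smaller threshold can be exactly optimal.

Write $\tilde g(\xi)=(2\pi)^{-1}\int g(x)e^{-i\xi x}dx$. For $1\le q<\infty$, let $\mathcal W_q(L)$ consist of the restrictions to $[0,1]$ of real continuous functions $g\in L^2(\mathbb R)$ with

$$
|g|_q:=\Big(\int|\xi\tilde g(\xi)|^q\,\frac{d\xi}{|\xi|}\Big)^{1/q}\le L .
$$

This is the Wiener norm for $q=1$, and the Sobolev seminorm of order $1/2$ for $q=2$.

Fix $B>0$. Let $\mathcal F_n(d)$ consist of the functions $f=g+S$ such that $g\in\mathcal W_q(L)$, $\sup|f|\le B$, all $|d_j|\ge d$, and the points $0,s_1,\ldots,s_J,1$ are more than $4H$ apart. Put

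$$
d_n^*=4\pi L\,(2\log n)^{-1/q}.
$$

**Theorem 5.** *Let Assumptions A and R hold with fixed $\sigma$ and $\lambda$, and let $0<\epsilon<1$.*

*(i) The harmonic detector with $C_n=(1+\epsilon)d_n^*/2$ satisfies*

$$
\sup_{f\in\mathcal F_n((1+\epsilon)d_n^*)}P(\widehat J\ne J)=O(n^{-3}).
$$

*(ii) If the errors are identically distributed and independent of the design, every estimator satisfies*

$$
\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_n((1-\epsilon)d_n^*)}P(\widehat J\ne J)\ge1/2 .
$$

The boundary $d_n^*$ depends on neither the error law nor the design density.

## 5 Applications

For $\alpha\in\mathbb R$ and $1\le r,q\le\infty$, let $\mathcal B^\alpha_{r,q}$ consist of the restrictions to $[0,1]$ of the bounded continuous functions in the Besov space $B^\alpha_{r,q}(\mathbb R)$. The class $\mathcal B^{1/2}_{2,2}$ corresponds to the Sobolev space $H^{1/2}$.

**Corollary 5.1.** *Let $C_n=1/\log\log n$.*

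*(i) Under Assumption R, the harmonic detector is strongly consistent on $\mathcal B^\alpha_{r,q}$ if $\alpha>1/r$, or if $\alpha=1/r$ and $q<\infty$. In all other cases no test is consistent for normal errors.*

*(ii) Under any design satisfying Assumption F, the harmonic detector is strongly consistent on $\mathcal B^\alpha_{r,q}$ if $\alpha>1/r$, or if $\alpha=1/r$, $r<\infty$ and $q=1$. In all other cases no test is consistent for normal errors under any nonrandom design.*

The Wiener algebra $\mathcal W$ consists of the restrictions to $[0,1]$ of real functions $\int e^{i\xi x}\tilde g(\xi)d\xi$ with $\tilde g\in L^1$. Its norm is the infimum of $\|\tilde g\|_1$ over all such representations.

**Corollary 5.2.** *(i) Strongly consistent estimators on $\mathcal W$ exist under Assumption E and under Assumption R. There is a design satisfying Assumption F under which no test is consistent on $\mathcal W$ for normal errors.*

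*(ii) Let $\mathcal G$ be the class of functions that are nondecreasing, absolutely continuous and everywhere differentiable. For normal errors, no test is consistent on $\mathcal G$, under any nonrandom design or under Assumption R.*

By part (ii), the hypothesis of Theorem 3 of Zhang, Su and Qiu (2009) must be strengthened when $p=0$, for example to a bounded derivative. Table 1 collects the conclusions.

Table 1: Existence of strongly consistent estimators.

| Class of continuous parts | All designs F | Design E | Designs R |
|---|---|---|---|
| Hölder, or a prescribed modulus of continuity | yes | yes | yes |
| $\mathcal B^{1/r}_{r,1}$, $r<\infty$ | yes | yes | yes |
| Wiener algebra | no | yes | yes |
| $\mathcal B^{1/r}_{r,q}$, $1<q<\infty$ | no | no | yes |
| Differentiable, absolutely continuous, or monotone | no | no | no |

The class $\mathcal B^1_{1,1}$ is contained in each class in rows 2 to 4. The next result shows that these rows cannot be reached by retuning the earlier detector.

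**Proposition 5.3.** *Let Assumption E hold with normal errors. Consider the detector of Zhang, Su and Qiu (2009), with any order $p$, mirror-image Lipschitz density kernels, bandwidths $h_n\to0$ with $nh_n\to\infty$, and nonrandom thresholds $0<C_n\to0$. There is $f\in\mathcal B^1_{1,1}$, without jumps, for which $P(\widehat J\ge1)$ does not tend to 0.*

## 6 Concluding Remarks

Jumps can be counted exactly when the class of continuous parts splits into countably many pieces, none of which imitates a jump in the limit. The design determines the relevant kind of limit: graph limits when all designs satisfying Assumption F are allowed, and weak limits under Assumption R. No estimator covers all such classes at once, since every single continuous function forms one, whereas $C[0,1]$ does not.

The results are asymptotic. The powers of $\log n$ were chosen to simplify the proofs, and we have not studied finite sample performance. We also have no characterization for a single irregular fixed design, for the equispaced design without zoom-stability, or for dependent errors.

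## APPENDIX

### A Three Lemmas

Let $\mu_l$ be the mean of $f$ over the design points in $U_l$ under Assumption F, and let $\mu_l=\nu\int_{U_l}f$ under Assumption R. In both cases $\mu_l$ lies between the infimum and the supremum of $f$ on $U_l$. The $r$-variation $v_r(f)$ is the supremum of $(\sum|f(t_{i+1})-f(t_i)|^r)^{1/r}$ over increasing finite sequences $(t_i)$.

**Lemma 1.** *Let Assumption A hold. With probability $1-O(n^{-3})$, and hence almost surely for all large $n$, the following bounds hold.*

*(i) Under Assumption F or R, $\max_l|\bar Y_l-\mu_l|=O(\log^{-3/2}n)$.*

*(ii) Under Assumption R, $\sup_x|\overline M_{\widehat f}-\overline M_f|=O(\log^{-3/2}n)$.*

*(iii) Under Assumption F, $\sup_x|\overline M_{\widehat f}-\overline M_f|=O(\log^{-3/2}n+v_r(f)\log^{-2/r}n)$ for $1\le r<\infty$.*

*(iv) Under Assumption E, $\max_x|Q_{Y^*}-Q_f|=O(\log^{-3/2}n)$.*

*The constants depend only on bounds for $\sup|f|$ and $\sigma$, and on the design.*

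**Proof.** Put $\tau=\log^{3/2}n$ and $v=\sup f^2+\sigma^2$. Clipping changes the mean of a response by at most $v/\tau$. By Bernstein's inequality, an average of $N\ge c\log^4n$ independent clipped responses deviates from its expectation by more than $K/\tau$ with probability at most

$$
2\exp\Big\{-\frac{NK^2}{\tau^2(2v+4K/3)}\Big\}.
$$

This is at most $2n^{-4}$ for a large constant $K$. A union bound gives (iv). It also gives (i) under Assumption F, where every bin has at least $c\log^4n$ points.

Under Assumption R, the same bound on the bin counts holds with probability $1-O(n^{-3})$, by Chernoff's inequality. Condition on the bin of each $X_i$. The responses in $U_l$ are then independent, with mean $\int_{U_l}f\lambda/\int_{U_l}\lambda=\mu_l+O(\nu^{-\gamma})$, where $\gamma$ is a Hölder exponent of $\lambda$. This proves (i).

Let $\mu$ equal $\mu_l$ on $U_l$, and consider the mean of $\mu-f$ over an interval of length $t\ge h$. Under Assumption R only the two end bins contribute, so this mean is at most $4\sup|f|/(\nu t)$ in absolute value. Under Assumption F, apply Hölder's inequality to the oscillations of $f$ on the at most $\nu t+2$ bins involved. This gives the bound $3v_r(f)(\nu t)^{-1/r}$. Since $\nu h\ge\log^2n$, parts (ii) and (iii) follow from (i). ∎

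**Lemma 2.** *(i) Under Assumption A and Assumption F or R, for any continuous $g$, the following holds almost surely. If $\widehat J=J$ for all large $n$, then $|\widehat s_j-s_j|\le3/(2\nu)$ for all large $n$, and $\widehat d_j\to d_j$.*

*(ii) Let $n$ be large, and let $0,s_1,\ldots,s_J,1$ be more than $4H$ apart. Suppose that $\sup_x|\overline M_{\widehat f}-\overline M_S|\le\eta$, where $\eta\le C_n<\min_j|d_j|-\eta$. Then the harmonic detector gives $\widehat J=J$. The same holds for the arithmetic detector, with $Q_{Y^*}-Q_S$ in place of $\overline M_{\widehat f}-\overline M_S$.*

**Proof.** (i) Let $s_j\in U_{k_j}$. By Lemma 1(i) and the uniform continuity of $g$, the difference $\bar Y_{l+1}-\bar Y_{l-1}$ tends to $d_j$ at $l=k_j$. It tends to 0 uniformly over the $l$ at distance at least 2 from all the $k_j$. Hence each of the first $J$ selections lies in a triple $\{k_j-1,k_j,k_j+1\}$, and it removes that triple and no other. The bins $l_j-2$ and $l_j+2$ then lie on opposite sides of $s_j$, and both claims follow.

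(ii) The criteria $\overline M_S$ and $Q_S$ vanish at distance at least $H$ from the jumps. Also $\overline M_S(s_j)=d_j$, and $Q_S=d_j$ at the midpoint of the interval $[i/n,(i+1)/n)$ that contains $s_j$. So each jump has a flagged point within $1/n$ of it, and every flagged point is within $H$ of a jump. ∎

For a given design, put $\Delta_n(u)=E\min\{1,\sum_iu(X_i)^2\}$. For normal errors, Pinsker's inequality shows that the laws of the sample under $f$ and under $f+u$ are within $\Delta_n(u)^{1/2}$ in total variation.

**Lemma 3.** *Fix a design and let the errors be normal. Let $\theta\mapsto g_\theta\in\mathcal G$ be a map on a complete metric space $\Theta$, continuous in the supremum norm. Suppose that for every nonempty open set $O\subset\Theta$ there is $f=g+S$, with $g\in\mathcal G$ and $S\neq0$, such that*

$$
\liminf_{n\to\infty}\ \inf_{\theta\in O}\Delta_n(g_\theta-f)=0. \tag{A.1}
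$$

*Then no test is consistent on $\mathcal G$. If $\Theta$ is a Banach space and the map is linear, it suffices that (A.1) hold for one bounded set $O$ and one nonzero step function $f$.*

**Proof.** Let $\phi_n$ be a consistent test. The sets

$$
\{\theta:\ E_{g_\theta}\phi_n\le1/3\text{ for all }n\ge N\},\qquad N=1,2,\ldots,
$$

are closed and cover $\Theta$. By Baire's theorem one of them contains a nonempty open set. For the corresponding $f$, (A.1) gives $\liminf E_f\phi_n\le1/3$, a contradiction.

In the linear case, every nonempty open set contains $\theta_0+\epsilon O$ for some $\theta_0$ and some $0<\epsilon\le1$. Then (A.1) holds for that open set with the function $g_{\theta_0}+\epsilon f$. ∎

### B Proof of Theorem 1

Clearly (c) implies (a).

*(a) implies (b).* Let $\mathcal X_n$ be the set of designs of size $n$ whose gaps are all at most $3/n$. Any choice of one member of each $\mathcal X_n$ satisfies Assumption F. By choosing a nearly worst member for each $n$, we see that the test $\phi_n$ in (a) satisfies

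$$
\sup_{\mathcal X_n}E_g\phi_n\to0,\qquad \inf_{\mathcal X_n}E_{g+S}\,\phi_n\to1\qquad(g\in\mathcal G,\ S\ne0).
$$

Hence $\mathcal G$ is the union of the classes

$$
\mathcal G_k=\{g\in\mathcal G:\ \sup_{\mathcal X_n}E_g\phi_n\le1/3\text{ for all }n\ge k\}.
$$

Suppose that $f=g+S$, with $g\in\mathcal G$ and $S\neq0$, is a graph limit of $g_m\in\mathcal G_k$. Fix $n\ge k$ with $\inf_{\mathcal X_n}E_f\phi_n>2/3$. Choose $0<z_1<\cdots<z_n<1$ with all gaps less than $3/n$, avoiding the jumps of $f$ and the exceptional points of the limit. There are $x_{m,i}\to z_i$ with $g_m(x_{m,i})\to f(z_i)$. For large $m$ these points form a design in $\mathcal X_n$, and

$$
\sum_{i=1}^n\{g_m(x_{m,i})-f(x_{m,i})\}^2\to0\qquad(m\to\infty). \tag{B.1}
$$

On this design $E_f\phi_n-E_{g_m}\phi_n\to0$. But the difference exceeds $1/3$, a contradiction.

*(b) implies (c).* Take the classes $\mathcal G_k$ increasing, and choose $k_0$ with $(g,S)\in\mathcal G_{k_0}\times\mathcal S_{k_0}$. Fix a sample path on which the bound of Lemma 1(i) eventually holds. On a bin without a jump, $\mu_l$ is a value of $f$, by the intermediate value theorem. Hence the true pair fits pointwise for all large $n$. Consequently $\widehat J$ is the number of jumps of $S_n$ for some fitting pair $(g_n,S_n)\in\mathcal G_{k_0}\times\mathcal S_{k_0}$.

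Suppose that $\widehat J\ne J$ infinitely often. Along a subsequence, $S_n$ has a constant number $J'\ne J$ of jumps, and their positions and magnitudes converge. By the definition of $\mathcal S_{k_0}$, the limit $S'$ has exactly $J'$ jumps. So $S-S'$ is a nonzero step function.

Let $x$ be a jump of neither $S$ nor $S'$. Along the subsequence, the bin $U_l$ containing $x$ eventually has no jump of $S$ or $S_n$, and $\bar Y_l\to f(x)$. Since the pair fits, there are $x_n\in U_l$ with $g_n(x_n)\to f(x)-S'(x)$. Thus $g+(S-S')$ is a graph limit from $\mathcal G_{k_0}$, contrary to Condition G. So $\widehat J=J$ eventually, and Lemma 2(i) gives (3.1).

*Banach classes.* If $g+S$ is a graph limit of a bounded sequence $g_m$, then $S$ is a graph limit of the bounded sequence $g_m-g$. So if no nonzero step function is such a limit, the balls of integer radius give Condition G.

Conversely, let $S\ne0$ be a graph limit of a bounded sequence $g_m$. By (B.1), for each $n$ there are a design in $\mathcal X_n$ and an index $m$ with $\Delta_n(g_m-S)\le1/n$. Lemma 3 excludes a consistent test under this sequence of designs. Hence (a) fails, and so does Condition G. ∎

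### C Proof of Theorem 2

Again (c) implies (a).

*(a) implies (b).* For a positive integer $b$ and a function $u$ with $|u|\le b$, let $E_{u,b}$ refer to responses with

$$
P(Y=y\mid X)=\tfrac12\{1+y\,u(X)/b^2\},\qquad y=\pm b .
$$

This model has regression function $u$ and satisfies Assumption A. So the countably many classes

$$
\mathcal G_{b,N}=\{g\in\mathcal G:\ |g|\le b,\ E_{g,b}\phi_n\le1/2\text{ for all }n\ge N\}
$$

cover $\mathcal G$.

Suppose that $f=g+S$ is a weak limit of $g_m\in\mathcal G_{b,N}$. Then $|f|\le b$. For fixed $n$,

$$
E_{g_m,b}\phi_n=\sum_{y\in\{-b,b\}^n}\int_{[0,1]^n}\phi_n(x,y)\prod_{i=1}^n\frac{1+y_ig_m(x_i)/b^2}{2}\,\lambda(x_i)\,dx .
$$

The products $\prod_i\{1+y_ig_m(x_i)/b^2\}$ are uniformly bounded. Their integrals over rectangles converge to those of the corresponding product for $f$, and so do their integrals against any integrable function. Thus $E_{f,b}\phi_n\le1/2$ for all $n\ge N$. This is impossible if $g\in\mathcal G$ and $S\ne0$.

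*(b) implies (c).* By Lemma 1(i), almost surely $\sup_x|\int_0^x(\widehat f-f)|=O(\log^{-3/2}n)$. So the true pair eventually fits in mean. If $\widehat J\ne J$ infinitely often, choose $g_n$, $S_n$ and $S'$ as in Appendix B. Along the subsequence, $S_n\to S'$ in $L^1$, and $f$ is a weak limit of $g_n+S_n$. Hence $g+(S-S')$ is a weak limit of $g_n\in\mathcal G_{k_0}$, contrary to Condition W. Lemma 2(i) gives (3.1).

*Banach classes.* Suppose that $g+S$ is a weak limit of a norm-bounded sequence $g_m$. Then $g_m-g\to S$ weakly in $L^2$. By Mazur's theorem, convex combinations of the $g_m-g$ converge to $S$ in $L^2$, and they are norm-bounded. So if no nonzero step function is such an $L^2$ limit, the balls give Condition W.

Conversely, let a bounded sequence $g_m$ tend to $S\ne0$ in $L^2$. For each $n$,

$$
\Delta_n(g_m-S)\le n\,(\sup\lambda)\,\|g_m-S\|_2^2\to0\qquad(m\to\infty).
$$

Lemma 3 excludes a consistent test for normal errors, and hence Condition W fails. ∎

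### D Proof of Theorem 3

If (b) holds, then $C_n\to0$. By Lemma 1(ii), almost surely for large $n$,

$$
\sup_x|\overline M_{\widehat f}-\overline M_S|\le\|g\|\Omega_n+O(\log^{-3/2}n)=o(C_n).
$$

Lemma 2 gives (c), and (c) implies (a).

Suppose that (b) fails. Along a subsequence there are $g_n$ and $x_n$ with $\|g_n\|\le1$ and $\overline M_{g_n}(x_n)\ge\eta>0$. Define

$$
G_n(u)=\frac1T\int_h^Hg_n\big(x_n+(2u-1)t\big)\,\frac{dt}t,\qquad 0\le u\le1 .
$$

By Riemann sums, $G_n$ is a uniform limit of convex combinations of zooms of $g_n$. All these combinations lie in one fixed ball of $\mathcal G$.

For $u>1/2$, put $w=2u-1$. Then $G_n(u)=T^{-1}\int_{wh}^{wH}g_n(x_n+t)\,dt/t$, and therefore

$$
|G_n(u)-G_n(1)|\le\frac{2\sup|g_n|\,\log(1/w)}{T}\to0 .
$$

Similarly $G_n(u)-G_n(0)\to0$ for $u<1/2$. Along a further subsequence, $G_n$ converges boundedly to a constant $a_-$ on $[0,1/2)$ and to a constant $a_+$ on $(1/2,1]$. By Fubini's theorem,

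$$
2\int_{1/2}^1G_n-2\int_0^{1/2}G_n=\overline M_{g_n}(x_n)\ge\eta ,
$$

so $a_+-a_-\ge\eta$. Since $\mathcal G$ contains the constants, the nonzero step function $(a_+-a_-)I(u>1/2)$ is an $L^2$ limit of a norm-bounded sequence. By Theorem 2, (a) fails. ∎

### E Proof of Theorem 4

Suppose that the $N_k$ are bounded. Then for every odd $n$, some member of a fixed ball agrees with $I(x>1/2)$ on the design, and Lemma 3 excludes a consistent test. So (a) implies (b). Also (c) implies (a).

If $\Omega'_n\to0$, then Lemmas 1(iv) and 2 give (c), as in Appendix D. It remains to show that (b) implies $\Omega_n'\to0$.

Fix an odd positive integer $w$. For large $n$, all its prime factors are among the primes that define $\Gamma$. The fraction of $a\in\Gamma$ with $wa\notin\Gamma$ is then at most $\log_2w/\lfloor\sqrt{\log n}\rfloor$. Hence, for any bounded function $u$,

$$
\frac1{|\Gamma|}\Big|\sum_{a\in\Gamma}u(wa)-\sum_{a\in\Gamma}u(a)\Big|\le\frac{2\sup|u|\,\log_2w}{\lfloor\sqrt{\log n}\rfloor}. \tag{E.1}
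$$

Suppose that along a subsequence $\|g_n\|\le1$ and $Q_{g_n}(x_n)\ge\eta>0$. Put

$$
a_n^\pm=\frac1{|\Gamma|}\sum_{a\in\Gamma}g_n\Big(x_n\pm\frac a{2n}\Big).
$$

These numbers are bounded, and $a_n^+-a_n^-\ge\eta$. Fix an odd $k$ and define

$$
G_n(u)=\frac1{|\Gamma|}\sum_{a\in\Gamma}g_n\Big(x_n+\Big(u-\frac12\Big)\frac{ka}{n}\Big),\qquad0\le u\le1 .
$$

For large $n$ we have $ka/n\le2H$ for all $a\in\Gamma$. So $G_n$ is an average of zooms of $g_n$, and $\|G_n\|\le c$.

At $u=i/k$, the argument of $g_n$ is $x_n+(2i-k)a/(2n)$, and $2i-k$ is odd. By (E.1), $G_n(i/k)=a_n^++o(1)$ for $i>k/2$, and $G_n(i/k)=a_n^-+o(1)$ for $i<k/2$. Thus the functions

$$
\frac{G_n-a_n^-}{a_n^+-a_n^-}
$$

converge to $I(u>1/2)$ on the grid $\{i/k\}$. Their norms are at most a constant $R$ that does not depend on $k$.

The restrictions of members of $\mathcal G$ to this grid form a finite-dimensional space. That space is closed, and the quotient norm is continuous on it. Hence $N_k\le R$ for every odd $k$, and (b) fails. ∎

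### F Proof of Theorem 5

(i) Applying (2.3) to $e^{i\xi x}$ gives $ie^{i\xi x}m(\xi)/T$, where

$$
m(\xi)=\operatorname{sgn}(\xi)\int_{|\xi|h}^{|\xi|H}\frac{2(1-\cos v)}{v^2}\,dv .
$$

The integrand is nonnegative and has integral $\pi$ over $(0,\infty)$. So $|m|\le\pi$, and Fubini's theorem gives $\int|m(\xi)|\,d\xi/|\xi|=2\pi T$. By Plancherel's theorem and Hölder's inequality for the measure $d\xi/|\xi|$,

$$
|\overline M_g(x)|\le\frac1T\int|\xi\tilde g(\xi)|\,|m(\xi)|\,\frac{d\xi}{|\xi|}\le\frac{|g|_q}{T}\,\pi(2T)^{1-1/q}\le2\pi L(2T)^{-1/q}.
$$

Since $T\sim\log n$ and $\log^{-3/2}n=o(d_n^*)$, Lemma 1(ii) gives

$$
\sup_x|\overline M_{\widehat f}-\overline M_S|\le(1+o(1))\,d_n^*/2
$$

with probability $1-O(n^{-3})$, uniformly over the class. Lemma 2(ii) completes the proof of (i).

(ii) Let $\delta=1/(n\log n)$. Let $\psi$ be the compactly supported function whose derivative is the uniform density on $[1/2-\delta,1/2+\delta]$ minus the uniform density on $[1,3]$. Then

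$$
2\pi|\xi\tilde\psi(\xi)|=\Big|e^{-i\xi/2}\,\frac{\sin\delta\xi}{\delta\xi}-e^{-2i\xi}\,\frac{\sin\xi}{\xi}\Big| .
$$

This is $O(|\xi|)$ for $|\xi|\le1$, and at most $\min\{1,1/(\delta|\xi|)\}+1/|\xi|$ otherwise. By Minkowski's inequality,

$$
|\psi|_q\le(2\pi)^{-1}\{2\log(1/\delta)\}^{1/q}+O(1).
$$

With $d=(1-\epsilon)d_n^*$, we get $|d\psi/2|_q\le(1-\epsilon+o(1))L$. So for large $n$ both

$$
f_0=d\psi/2\qquad\text{and}\qquad f_1=-d\psi/2+d\,I(x>1/2)
$$

belong to $\mathcal F_n(d)$. They have zero jumps and one jump, respectively, and they agree on $[0,1]$ outside $[1/2-\delta,1/2+\delta]$. That interval contains a design point with probability $O(n\delta)\to0$. Hence the two error probabilities of any estimator sum to at least $1-o(1)$. ∎

### G Proofs for Section 5

Let $g_j$, $j\ge0$, be the Littlewood–Paley blocks of $g$. The Besov norm is the $\ell^q$ norm of the sequence $2^{j\alpha}\|g_j\|_r$. We use the following standard facts (Peetre 1976, Triebel 1983).

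- $\|g_j'\|_\infty\le c2^j\|g_j\|_\infty$. For $j\geq1$, $g_j$ has a primitive bounded by $c2^{-j}\|g_j\|_\infty$.
- $B^{1/r}_{r,q}\subset B^0_{\infty,q}$. If $\alpha>1/r$, the members of $B^\alpha_{r,q}$ are Hölder continuous and lie in $B^0_{\infty,1}$.
- $B^{1/r}_{r,\infty}$ contains the indicators of bounded intervals, and is embedded in $B^\alpha_{r,q}$ for $\alpha<1/r$.
- For $r<\infty$, the members of $B^{1/r}_{r,1}$ have finite $r$-variation.

**Proof of Corollary 5.1.** In each positive case, $g\in B^0_{\infty,q'}$ for some finite $q'$. By the first fact, for $0<t\le1$,

$$
\sup_x|M_g(x,t)|\le c\sum_{j\ge0}\|g_j\|_\infty\min\{2^jt,(2^jt)^{-1}\}.
$$

Young's convolution inequality gives $\int_0^1\sup_x|M_g(x,t)|^{q'}dt/t<\infty$. By Hölder's inequality, $\sup_x|\overline M_g|=O(T^{-1/q'})=o(C_n)$. Under Assumption R, apply Lemmas 1(ii) and 2. In the positive cases of part (ii), $f$ also has finite variation of some finite order, so Lemmas 1(iii) and 2 apply.

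For the negative cases we use the linear form of Lemma 3. Here $\Theta$ is the space of bounded continuous functions in $B^\alpha_{r,q}$, with the sum of the Besov and supremum norms.

Suppose that $\alpha<1/r$, or that $\alpha=1/r$ and $q=\infty$. Convolve the indicator of $(1/2,2]$ with smooth probability densities supported on $[0,1/m]$. The resulting sequence is bounded in $\Theta$ and converges to $I(x>1/2)$ at every point of $[0,1]$. This gives (A.1) for every design.

There remain the nonrandom designs with $\alpha=1/r$ and either $q>1$ or $r=\infty$. Let $\varphi$ be a real Schwartz function with $\varphi(0)=1$ whose Fourier transform is supported in $1/2\le|\xi|\le2$. Fix $n$, let $Z$ be the set of design points exceeding $1/2$, and put

$$
g(x)=\sum_{z\in Z}\frac1m\sum_{j=k+1}^{k+m}\varphi\big(2^j(x-z)\big).
$$

As $k\to\infty$ with $m$ fixed, $g$ tends to $I(x>1/2)$ at every design point, and $\sup|g|\le\sup|\varphi|+o(1)$. Its $B^{1/r}_{r,q}$ norm is at most $c\,n\,m^{1/q-1}$. If $q>1$, this is at most 1 for large $m$. If $r=\infty$, take $m=1$. Then $g$ has a bounded number of nonzero blocks, and its Besov norm is at most $c\sup|g|$. In either case (A.1) holds for a fixed ball. ∎

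**Proof of Corollary 5.2.** (i) Since $\mathcal W\subset\mathcal B^0_{\infty,1}$, Corollary 5.1 covers Assumption R.

The algebra $\mathcal W$ is zoom-stable, because $\|\tilde g\|_1$ is invariant under affine changes of variable. The sums $\sum_{w\le k,\ w\text{ odd}}\sin(w\theta)/w$ are bounded uniformly in $k$ and $\theta$. Hence, for odd $k$,

$$
\Big|\sum_{w\le k,\ w\text{ odd}}\frac1w\Big\{g\Big(\frac12+\frac w{2k}\Big)-g\Big(\frac12-\frac w{2k}\Big)\Big\}\Big|\le c\|g\|.
$$

If $g$ agrees with $I(x>1/2)$ on $\{i/k\}$, the left side equals $\sum_{w\le k,\ w\text{ odd}}1/w$. So $N_k\to\infty$, and Theorem 4 covers Assumption E.

Finally, the functions $\cos(mx)$ are bounded in $\mathcal W$, as one sees by multiplying them by a fixed smooth cutoff. They have $I(x>1/2)$ as a graph limit. Theorem 1 supplies the required design.

(ii) Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The product space $\Theta=\prod_{k\ge1}([0,4^{-k}]\times\{1,2,\ldots\})$ is completely metrizable. For $\theta=((a_k,m_k))_{k\ge1}$, put

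$$
g_\theta(x)=\sum_{k\ge1}a_k\,\chi\big(m_k(2^kx-1)\big).
$$

This function is nondecreasing and smooth on $(0,1]$, and $0\le g_\theta(x)\le4x^2/3$. It therefore belongs to $\mathcal G$. The map $\theta\mapsto g_\theta$ is continuous in the supremum norm.

Every nonempty open set contains a basic open set that leaves some coordinate $k$ unrestricted. Fix the other coordinates, take $a_k=4^{-k}$, and let $m_k\to\infty$. Then $g_\theta$ converges pointwise to a member of $\mathcal G$ plus $4^{-k}I(x>2^{-k})$. Lemma 3 applies. ∎

**Proof of Proposition 5.3.** Let $x_n$ be a design point nearest to $1/2$. Let $M_p(x_n)$ be the difference of the two one-sided local polynomial fits there. The detector reports a jump if $|M_p(x_n)|\ge C_n$. The expectation $\Lambda_n(g)=E_gM_p(x_n)$ is a continuous linear functional on $B^1_{1,1}$.

The variable $M_p(x_n)$ is symmetric about its mean. So if $P(\widehat J\ge1)\to0$ for every $g$, then for every $g$ we have $|\Lambda_n(g)|<C_n$ eventually. The uniform boundedness principle gives $\|\Lambda_n\|=O(C_n)\to0$.

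Let $K^*$ be the equivalent kernel of the right-sided fit, so that $\int_0^1K^*=1$. Choose a smooth odd function $\varphi$ of compact support with $\int_0^1K^*\varphi\ne0$. The functions $\varphi((\cdot-x_n)/h_n)$ are bounded in $B^1_{1,1}$. By convergence of Riemann sums, their images under $\Lambda_n$ tend to $2\int_0^1K^*\varphi\neq0$. This is a contradiction. ∎
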